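\documentclass[a4paper]{article}
\usepackage[margin=1.3in]{geometry}
\usepackage{parskip,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{setting}{Setting}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\doo}{do}

\title{Identifying Representations from Increments:\\
An Elementary Proof and a Correction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A representation that recovers latent variables up to an affine map can be used
to predict the effects of unseen interventions. The main theorem of
\citet{rep4ex} says that an invertible encoder yields such a representation
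exactly when its conditional mean is affine in an exogenous action variable.
Their proof differentiates this condition and invokes Wiener's Tauberian
theorem. We give a self-contained proof of about one page. It takes increments
instead of derivatives and replaces the appeal to Wiener's theorem by one
inequality for Gaussian smoothing. One hypothesis has to be changed, because the
theorem is false as printed: we construct a counterexample with an analytic noise
density. The condition that we use instead is the one on which the original
argument relies, and it holds for Gaussian noise. It is also necessary, so our
proof covers every noise distribution for which the original statement is true.
Finally, we derive the accompanying extrapolation formulas in a few lines.
\end{abstract}

\section{Introduction}

Predicting the effect of an action that has never been taken requires structure
that persists beyond the training data. Often such structure is plausible only
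for latent variables, which must then be recovered from the observations.

\citet{rep4ex} study this problem for latent variables $Z=M_0A+V$, where $A$ is an
observed action and $V$ is independent noise. Instead of $Z$, one sees
$X=g_0(Z)$ for an unknown injective function $g_0$. Their main result
(Theorem~6 there) concerns encoders $\phi$ that are invertible on the image of
$g_0$. It states that $\E[\phi(X)\mid A]$ is affine in $A$ if and only if
$\phi\circ g_0$ is affine. The noise is assumed to have an analytic density and a
characteristic function without zeros.

In this work, we give an elementary proof in two steps. First, we observe that the
increments of $\phi\circ g_0$, minus suitable constants, are bounded functions
whose averages over the noise vanish. Second, we show that such a function is
zero. The reason is that, once it is multiplied by a plane wave, each convolution
with a wide Gaussian at least halves its supremum norm. The tools are Fubini's
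theorem, dominated convergence, and the Gaussian and Fej\'er densities. We need
neither derivatives of $\phi$ and $g_0$, nor density of translates in $L^1$, nor a
duality argument.

We do not prove the statement exactly as printed, since it is false
(Proposition~\ref{prop:counter}). The original proof asserts that a bounded
function convolved with an analytic density is analytic. It uses this only to
conclude that such a convolution vanishes everywhere if it vanishes on an open
set. Both assertions can fail. They hold when the Taylor series of the density
converges absolutely in $L^1$, as it does for Gaussians
(Proposition~\ref{prop:sufficient}). We prove the theorem under the second, weaker
property (Theorem~\ref{thm:main}) and show that no weaker condition on the noise
suffices (Proposition~\ref{prop:necessary}). The conclusion is unchanged, and the
other hypotheses are kept or relaxed.

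\subsection{Relation to existing work}

The closest work is the proof of \citet{rep4ex}, which adapts an argument of
\citet{dh}; we know of no other proof of their theorem. From it we keep the plan of
extending an identity from an open set to the whole space and then removing the
noise. Constant increments are used to obtain affine identifiability by
\citet{ahuja}, who observe paired perturbations. \citet{kugelgen} and \citet{yi}
identify related models by matching entire conditional distributions, whereas
here only a conditional mean is constrained.

Proposition~\ref{prop:unique} below is the uniqueness form of the theorem of
\citet{wiener}, and its statement is not new. In statistics it appears as bounded
completeness of location families \citep[see][]{mattner}. Existing short proofs use
distributions \citep{korevaar,rudin} or the spectral theory of operator groups
\citep{neerven}. Two of our ingredients are classical in this context: the near
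invariance of a wide kernel under shifts \citep[Chapter~9]{rudin} and the Fej\'er
kernel. Windowed Fourier transforms, such as the one in \eqref{eq:decay}, are
connected with Wiener's theorem by \citet{luef}. We have not seen the Gaussian
iteration elsewhere. It avoids both division by the characteristic function and
partitions of unity.

Our counterexample borrows a known feature of the Airy equation, which smooths
localized data on the line but returns periodic data to their initial state
\citep[for the latter, see][]{olver}. The extrapolation formulas are those of
\citet{rep4ex}, who deduce them from a theorem of \citet{newey}. We use
connectedness in place of differentiation, as \citet{fosgerau} do for index models.

\section{Identification when all shifts are observed}\label{sec:all}

The idea is easiest to see when the noise can be shifted by any vector, so we begin
with that case.

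\paragraph{Notation.}
For a random vector $V$ in $\R^d$ and a function $u$ on $\R^d$, we write
\[
  \chi(\xi):=\E[e^{i\xi^\top V}],\qquad Tu(t):=\E[u(t+V)].
\]
The Euclidean, $L^1$ and supremum norms are $\|\cdot\|$, $\|\cdot\|_1$ and
$\|\cdot\|_\infty$, and $*$ denotes convolution. A function is analytic if it is
given by a convergent power series near every point.

Suppose that $h$ is Lipschitz and that $Th(t)=Wt+\alpha$ for all $t\in\R^d$. For a
fixed $s\in\R^d$, the function $u(z):=h(z+s)-h(z)-Ws$ is bounded, and
\[
  Tu(t)=Th(t+s)-Th(t)-Ws=0 .
\]
The following proposition gives $u(0)=0$, that is, $h(s)=h(0)+Ws$. Hence $h$ is
affine. Proofs are collected in Appendix~\ref{app:proofs}.

\begin{proposition}[Averaging is injective]\label{prop:unique}
Suppose that $\chi$ has no zeros. If $u:\R^d\to\R$ is bounded and continuous and
$Tu\equiv0$, then $u\equiv0$.
\end{proposition}

\section{Identification from an open set of actions}\label{sec:main}

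We now turn to the model of \citet{rep4ex}, in which the observed actions may be
confined to a small region.

\begin{setting}\label{setting}
The action $A\in\R^k$, the latent vector $Z\in\R^d$, the features
$X\in\mathcal X\subseteq\R^m$ and the outcome $Y\in\R$ obey the structural equations
\[
  Z:=M_0A+V,\qquad X:=g_0(Z),\qquad Y:=\ell(Z)+U .
\]
Here $A$ has a nonsingular covariance matrix and is independent of $(V,U)$. The noise
$V$ is square-integrable\footnote{This is implicit in \citet{rep4ex}, who regress $Z$
on $A$ by least squares.} with $\supp(V)=\R^d$, and $\E[U]=0$. The matrix $M_0$ has
rank $d$, the maps $g_0$ and $\ell$ are measurable, and $g_0$ is injective.
\end{setting}

An encoder is a measurable map $\phi:\mathcal X\to\R^d$. For all encoders considered
below, $h:=\phi\circ g_0$ is Lipschitz. There is then a unique minimizer
$(W_\phi,\alpha_\phi)$ of $\E\|\phi(X)-WA-\alpha\|^2$. By independence, the continuous
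version of $\E[\phi(X)\mid A=a]$ is $Th(M_0a)$.

\begin{definition}[\citealp{rep4ex}]
The encoder $\phi$ \emph{aff-identifies} $g_0^{-1}$ if $h(z)=Hz+c$ for all $z\in\R^d$,
with an invertible matrix $H$ and a vector $c$. It is \emph{linearly invariant} if
\begin{equation}\label{eq:inv}
  Th(M_0a)=W_\phi a+\alpha_\phi\qquad\text{for all }a\in\supp(A).
\end{equation}
\end{definition}

The conditional mean minimizes the squared error among all functions of $A$.
Therefore \eqref{eq:inv} holds as soon as $Th(M_0a)$ agrees with some affine function
of $a$ on $\supp(A)$. The constraints on the encoder are
\begin{equation}\label{eq:constraints}
  \phi\text{ is linearly invariant and maps }g_0(\R^d)\text{ bijectively onto }\R^d .
\end{equation}

\begin{assumption}[Mixing function]\label{as:g}
The map $g_0$ is Lipschitz.
\end{assumption}

\begin{assumption}[Noise]\label{as:V}
(a) The function $\chi$ has no zeros. (b) If $u:\R^d\to\R$ is bounded and continuous
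and $Tu$ vanishes on a non-empty open set, then $Tu\equiv0$.
\end{assumption}

\begin{assumption}[Actions]\label{as:A}
The set $\supp(A)$ has non-empty interior in $\R^k$.
\end{assumption}

\begin{theorem}\label{thm:main}
In Setting~\ref{setting}, let Assumptions~\ref{as:g}--\ref{as:A} hold. A Lipschitz
encoder satisfies \eqref{eq:constraints} if and only if it aff-identifies $g_0^{-1}$.
\end{theorem}

Theorem~6 of \citet{rep4ex} differs in two respects. It also asks that $g_0$ and
$\phi$ be differentiable, and in place of Assumption~\ref{as:V}(b) it asks that $V$
have an analytic density. Analyticity does give (b) once a summability condition is
added.

\begin{proposition}[Analyticity in $L^1$ suffices]\label{prop:sufficient}
Assumption~\ref{as:V}(b) holds if $V$ has an analytic density $f$ with
\begin{equation}\label{eq:L1}
  \sum_{\beta\in\mathbb N_0^d}\frac{\rho^{|\beta|}}{\beta!}\,
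  \|\partial^\beta f\|_1<\infty\qquad\text{for some }\rho>0 .
\end{equation}
Nondegenerate Gaussian densities and their finite mixtures satisfy \eqref{eq:L1}.
\end{proposition}

\section{Necessity of the condition on the noise}\label{sec:necessary}

Assumption~\ref{as:V} cannot be weakened. If it fails, then identification fails
already for smooth encoders and a trivial mixing function.

\begin{proposition}[The condition is necessary]\label{prop:necessary}
Let $V$ be square-integrable with support $\R^d$, and suppose that it violates
Assumption~\ref{as:V}. Take $k=m=d$, $M_0=I$ and $g_0=\mathrm{id}$. Then, for $A$
uniform on a suitable ball, some smooth Lipschitz encoder satisfies
\eqref{eq:constraints} but does not aff-identify $g_0^{-1}$.
\end{proposition}

Thus, if the original theorem is true for all models with a given noise distribution,
then that distribution is covered by Theorem~\ref{thm:main}. The next result shows that
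the original hypotheses also admit distributions for which it is false.

\begin{proposition}[An analytic density does not suffice]\label{prop:counter}
There is a real random variable $V$ with finite variance, a positive analytic density
and a characteristic function without zeros that has the following property. For
$M_0=1$, $g_0=\mathrm{id}$ and $A$ uniform on $[-1,1]$, some smooth Lipschitz encoder
satisfies \eqref{eq:constraints} but does not aff-identify $g_0^{-1}$.
\end{proposition}

\section{From identification to intervention extrapolation}\label{sec:extra}

Let $\phi$ aff-identify $g_0^{-1}$, with $h(z)=Hz+c$, and let $Y$ be integrable. Then
$W_\phi=HM_0$ and $\alpha_\phi=H\E[V]+c$, so the regression residual is
\[
  V_\phi:=\phi(X)-W_\phi A-\alpha_\phi=H(V-\E[V]).
\]
Fix a version $\lambda(v)$ of $\E[U\mid V_\phi=v]$. Independence gives
$\E[U\mid A,V_\phi]=\lambda(V_\phi)$. As $\phi(X)$ is a function of $(A,V_\phi)$, the
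tower property yields
\begin{equation}\label{eq:additive}
  \E[Y\mid\phi(X)=\omega,V_\phi=v]=\ell(h^{-1}(\omega))+\lambda(v).
\end{equation}
We always use this version, which is the continuous one if $\ell$ and $\lambda$ are
continuous. Any additive decomposition of it determines the effects of interventions.

\begin{theorem}\label{thm:extra}
In Setting~\ref{setting}, let Assumption~\ref{as:A} hold and let $\phi$ aff-identify
$g_0^{-1}$. Suppose that \eqref{eq:additive} equals $\nu(\omega)+\psi(v)$ on the support
of $(\phi(X),V_\phi)$. Then, for every action $a^\star$ under which $Y$ is integrable
and for $x\in g_0(\R^d)$,
\begin{align*}
 \E[Y\mid\doo(A=a^\star)]
   &=\E[\nu(W_\phi a^\star+\alpha_\phi+V_\phi)]-\E[\nu(\phi(X))]+\E[Y],\\
 \E[Y\mid X=x,\doo(A=a^\star)]
   &=\nu(\phi(x))+\psi(\phi(x)-W_\phi a^\star-\alpha_\phi).
\end{align*}
\end{theorem}

This is Theorem~4 of \citet{rep4ex} without its differentiability and convexity
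hypotheses. Assumption~\ref{as:A} is tacit there; see Remark~\ref{rem}(iii).

\section{Conclusion}

Affine identifiability follows from taking increments and iterating one smoothing
inequality. The argument needs no differentiability and applies to precisely those
noise distributions for which the result holds. An analytic density alone is not
enough. The correction does not affect the Gaussian noise used in the experiments of
\citet{rep4ex}.

\newpage
\appendix

\section{Remark on the assumptions}

\begin{remark}\label{rem}
(i) Theorem~\ref{thm:main} applies to injective leaky ReLU networks $g_0$, which are
Lipschitz but in general not differentiable.

(ii) If $\supp(A)=\R^k$, then Assumption~\ref{as:V}(b) is not needed, because the
subtraction in Appendix~\ref{app:main} gives $Tu_s\equiv0$ directly.

(iii) For their extrapolation theorem, \citet{rep4ex} ask that the interior of
$\supp(A)$ be convex. This interior must also be non-empty. Indeed, let $A$ be uniform
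on $\{0,1\}$, $V\sim N(0,1)$, $\phi(X)=X=Z=A+V$ and $Y=0$. The pair
$\nu(\omega)=\sin(2\pi\omega)$, $\psi=-\nu$ is then an additive decomposition, but the
first formula of Theorem~\ref{thm:extra} returns $e^{-2\pi^2}\sin(2\pi a^\star)$ instead
of $0$.
\end{remark}

\section{Proofs}\label{app:proofs}

Appendices~\ref{app:unique} and~\ref{app:main} form the complete proof of
Theorem~\ref{thm:main}.

\subsection{Proof of Proposition~\ref{prop:unique}}\label{app:unique}

\begin{proof}
Fix $R>0$ and let $Q:=[-R,R]^d$. As $\chi$ is continuous and has no zeros,
$\eta:=\min_Q|\chi|>0$. By dominated convergence, we can choose $\sigma$ so large that
$\E[\min(2,\|V\|/\sigma)]\le\eta/2$. Let $\gamma$ be the density of $N(0,\sigma^2I)$.
Its derivative in any unit direction has $L^1$ norm at most $1/\sigma$, so every bounded
continuous $w$ satisfies
\begin{equation}\label{eq:smooth}
  |(w*\gamma)(t)-(w*\gamma)(t+v)|\le\|w\|_\infty\min(2,\|v\|/\sigma).
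\end{equation}

For $\xi\in Q$, define $w_0(z):=e^{-i\xi^\top z}u(z)$ and $w_{n+1}:=w_n*\gamma$. We have
$\E[e^{i\xi^\top V}w_n(t+V)]=0$ for all $t$ and $n$. For $n=0$ this is the hypothesis
$Tu\equiv0$, and convolution preserves it by Fubini's theorem. Hence, by
\eqref{eq:smooth},
\[
  \eta\,|w_{n+1}(t)|\le|\chi(\xi)\,w_{n+1}(t)|
  =\Big|\E\big[e^{i\xi^\top V}\big(w_{n+1}(t)-w_{n+1}(t+V)\big)\big]\Big|
  \le\frac\eta2\,\|w_n\|_\infty .
\]
It follows that $|w_n(0)|\le2^{-n}\|u\|_\infty$. Since $w_n$ is $w_0$ convolved with the
density of $N(0,n\sigma^2I)$, this says that, for all $\xi\in Q$ and $n\geq1$,
\begin{equation}\label{eq:decay}
  \Big|\int u(z)\,e^{-\|z\|^2/(2n\sigma^2)}\,e^{-i\xi^\top z}\,dz\Big|
  \le(2\pi n\sigma^2)^{d/2}\,2^{-n}\,\|u\|_\infty .
\end{equation}
The right-hand side tends to $0$ as $n\to\infty$.

The Fej\'er probability density $K(x):=\prod_j(1-\cos x_j)/(\pi x_j^2)$ satisfies
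\[
  \int_Q e^{-i\xi^\top z}\prod_j\big(1-|\xi_j|/R\big)\,d\xi=(2\pi R)^dK(Rz).
\]
Multiply the integral in \eqref{eq:decay} by $\prod_j(1-|\xi_j|/R)$, integrate over $Q$,
and let $n\to\infty$. Fubini's theorem and dominated convergence give
$\int u(z)K(Rz)\,dz=0$, that is, $\int u(x/R)K(x)\,dx=0$. Letting $R\to\infty$ yields
$u(0)=0$. Every translate of $u$ satisfies the same hypotheses, so $u\equiv0$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

\begin{proof}
Since $g_0$ is injective, $\phi$ maps $g_0(\R^d)$ bijectively onto $\R^d$ if and only if
$h=\phi\circ g_0$ is a bijection of $\R^d$.

Suppose that $\phi$ satisfies \eqref{eq:constraints}. Choose an open ball
$B(a_0,2r)\subseteq\supp(A)$. For $s\in\R^k$ with $\|s\|<r$, let
\[
  u_s(z):=h(z+M_0s)-h(z)-W_\phi s .
\]
This function is bounded and continuous because $h$ is Lipschitz. Subtracting
\eqref{eq:inv} at $a$ from \eqref{eq:inv} at $a+s$ gives $Tu_s(M_0a)=0$ for all
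$a\in B(a_0,r)$. The set $M_0B(a_0,r)$ is open, as $M_0$ has rank $d$.
Assumption~\ref{as:V}(b) and Proposition~\ref{prop:unique}, applied to each coordinate,
give $u_s\equiv0$. Thus
\[
  h(z+M_0s)=h(z)+W_\phi s
\]
for all $z$ and all $\|s\|<r$, and then for all $s$ by adding up small steps. With a right
inverse $N$ of $M_0$, we obtain $h(z)=h(0)+W_\phi Nz$ for all $z$. The matrix $W_\phi N$
is invertible because $h$ is bijective.

Conversely, let $h(z)=Hz+c$ with $H$ invertible. Then $h$ is bijective and
$Th(M_0a)=HM_0a+H\E[V]+c$ is affine in $a$, so \eqref{eq:constraints} holds.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:sufficient}}

\begin{proof}
By \eqref{eq:L1}, for almost every $v$ the series
$\sum_\beta(-s)^\beta\partial^\beta f(v)/\beta!$ converges absolutely on the cube
$s\in(-\rho,\rho)^d$. Its sum is $f(v-s)$ near $s=0$, and hence on the whole cube by the
identity theorem. For bounded continuous $u$, condition \eqref{eq:L1} permits termwise
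integration:
\[
  Tu(t+s)=\int u(t+v)f(v-s)\,dv
  =\sum_\beta\frac{(-s)^\beta}{\beta!}\int u(t+v)\,\partial^\beta f(v)\,dv .
\]
So $Tu$ is analytic on $\R^d$, and the identity theorem gives Assumption~\ref{as:V}(b).

The density of $N(\mu,\Sigma)$ satisfies
$f(v+s)=f(v)\exp(-s^\top\Sigma^{-1}(v-\mu)-s^\top\Sigma^{-1}s/2)$. Replacing the
coefficients of the exponent, a polynomial in $s$, by their absolute values shows that
\[
  \sum_\beta|\partial^\beta f(v)|/\beta!\le f(v)\,e^{C(1+\|v\|)}
\]
for a constant $C$. This bound is integrable, so \eqref{eq:L1} holds with $\rho=1$. The
triangle inequality extends \eqref{eq:L1} to finite mixtures.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:necessary}}\label{app:necessary}

\begin{proof}
There is a bounded continuous $u\not\equiv0$ such that $Tu$ vanishes on an open ball. This
is immediate if (b) fails, and if $\chi(\xi)=0$ we take $u(z)=\cos(\xi^\top z)$.
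Convolution commutes with $T$. After convolving $u$ with a smooth density of sufficiently
small support and multiplying by a small constant, we may therefore assume that
$u\not\equiv0$ is smooth and bounded, that $\|\nabla u\|\le1/2$, and that $Tu=0$ on a
closed ball $B$ of positive radius.

Let $A$ be uniform on $B$, let $Y=U=0$, and define $\phi(x):=x+u(x)e_1$, where $e_1$ is the
first unit vector. This encoder is smooth and Lipschitz. It is bijective because it maps
each line parallel to $e_1$ to itself with slope at least $1/2$. It is linearly invariant
because $T\phi(a)=a+\E[V]$ on $B$. If it were affine, the bounded function $u$ would be
constant, and $Tu=0$ on $B$ would force $u\equiv0$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:counter}}

\begin{proof}
Write $\hat f(\xi):=\int f(v)e^{i\xi v}\,dv$. We construct an analytic density that acts on
periodic functions of mean zero like a multiple of a compactly supported density.

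\emph{A compactly supported density.}
Let $b_0$ be a smooth even density supported in $[-1/2,1/2]$, and let $b$ be the density
proportional to $(b_0*b_0)(v)\,e^{-v^2/2}$. It is smooth, even and supported in $[-1,1]$.
Its transform $\hat b$ is strictly positive on $\R$, being a positive multiple of the
convolution of $\hat b_0^{\,2}\ge0$ with a Gaussian.

\emph{An analytic function with the same transform at the integers.}
Define the Schwartz function $p$ by
\[
  \hat p(\xi):=\hat b(\xi)\,e^{2\pi i\xi^3}.
\]
It is real because $\hat p(-\xi)=\overline{\hat p(\xi)}$, and $\hat p(n)=\hat b(n)$ for all
$n\in\mathbb Z$. In particular, $\int p=1$. The function $\hat b$ is entire and is bounded
by $e$ on the strip of points $\xi=x+iy$ with $0\le y\le1$. On that strip,
\[
  |\hat p(x+iy)|\le e^{1+2\pi}\,e^{-6\pi x^2y}.
\]
Since $\int_0^1e^{-6\pi x^2y}\,dy\to0$ as $|x|\to\infty$, Cauchy's theorem lets us move the
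inversion integral to the line $y=1$:
\[
  p(v)=\frac1{2\pi}\int_\R\hat p(x+i)\,e^{-i(x+i)v}\,dx .
\]
The Gaussian decay in $x$ makes this integral converge locally uniformly for
$v\in\mathbb C$. Hence $p$ is entire.

\emph{Positivity.}
Let $q_0(v):=(\sin(v/8)/v)^4$, and let $q$ be the density proportional to
$q_0(v-2\pi)+q_0(v+2\pi)$. It is even and entire. Since $\sin^4+\cos^4\ge1/2$, it lies
between two positive multiples of $(1+|v|)^{-4}$ on $\R$. Its transform $\hat q$ is real and
vanishes for $|\xi|\ge1/2$, because $\hat q_0$ is a multiple of the fourfold convolution of
the indicator of $[-1/8,1/8]$. As $p$ decays rapidly,
\[
  f:=(1-\delta)q+\delta p
\]
is positive for a sufficiently small $\delta>0$. It is then an analytic density with finite
variance. Let $V$ have density $f$.

\emph{The characteristic function.}
We have $\chi(\xi)=(1-\delta)\hat q(\xi)+\delta\hat b(\xi)e^{2\pi i\xi^3}$ and $\chi(0)=1$.
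For $0<|\xi|<1/2$, the imaginary part of $\chi(\xi)$ is
$\delta\hat b(\xi)\sin(2\pi\xi^3)\ne0$. For $|\xi|\ge1/2$, we have
$|\chi(\xi)|=\delta\hat b(\xi)>0$. So $\chi$ has no zeros. Moreover,
$\chi(n)=\delta\hat b(n)$ for all integers $n\ne0$.

\emph{The encoder.}
Since $4<2\pi$, there is a smooth $2\pi$-periodic function $u\not\equiv0$ with mean zero and
$|u'|\le1/2$ that vanishes on $[-2,2]$. Its Fourier series $\sum_{n\ne0}c_ne^{inz}$ converges
absolutely, so
\[
  Tu(t)=\sum_{n\ne0}c_ne^{int}\chi(n)
       =\delta\sum_{n\ne0}c_ne^{int}\,\hat b(n)
       =\delta\int_{-1}^1u(t+v)\,b(v)\,dv .
\]
This is zero for $|t|\le1$. By the second paragraph of Appendix~\ref{app:necessary} with
$B=[-1,1]$, the encoder $\phi(x)=x+u(x)$ satisfies \eqref{eq:constraints} and is not affine.
\end{proof}

In this example $T(u')$ vanishes on $[-1,1]$, although its Fourier coefficients $inc_n\chi(n)$
are not all zero. It is therefore not analytic. This is the function called $c_{ij}$, and
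claimed to be analytic, in the proof of Theorem~6 of \citet{rep4ex}.

\subsection{Proof of Theorem~\ref{thm:extra}}

\begin{proof}
The matrix $W_\phi=HM_0$ has rank $d$, so $W_\phi\supp(A)+\alpha_\phi$ contains an open ball
$B$. Since $V_\phi$ has full support and is independent of $A$, the support of
$(\phi(X),V_\phi)$ contains $(t+v,v)$ for all $t\in B$ and $v\in\R^d$. By
\eqref{eq:additive}, the function $D:=\nu-\ell\circ h^{-1}$ takes the single value
$\lambda(v)-\psi(v)$ on the ball $B+v$. These balls cover $\R^d$, so $D$ is locally constant
and hence equal to a constant $\delta$. Thus
\[
  \nu=\ell\circ h^{-1}+\delta,\qquad\psi=\lambda-\delta,\qquad
  \delta=\E[\nu(\phi(X))]-\E[Y],
\]
where the last identity uses $\E[U]=0$.

The intervention $\doo(A=a^\star)$ leaves the joint law of $U$ and $V_\phi=H(V-\E[V])$
unchanged. Under it,
\[
  \phi(X)=W_\phi a^\star+\alpha_\phi+V_\phi,\qquad Y=\nu(\phi(X))-\delta+U .
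\]
Taking expectations gives the first formula. Also, $X$ and $V_\phi$ are now measurable
functions of each other. The conditional mean of $U$ given $X=x$ is therefore
$\lambda(\phi(x)-W_\phi a^\star-\alpha_\phi)$, which gives the second formula.
\end{proof}

\end{document}
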